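# Sharp Risk Bounds for Projected Payments in Aggregated Insurance Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregated insurance models replace payments that depend on latent micro states by their means given the current macro state. This preserves expected values, but it can increase risk. For a Markov macro process, we bound every integer moment of the projected total sharply in terms of the distribution of the true total. The best constant in the comparison of $p$th moments is $p^{2p}/\Gamma(p+1)$, for $1\le p\le2$ and for every positive integer $p$. By duality, this is a sharp Doob inequality for conditioning on the present state of a Markov chain. Without the Markov property, no finite constant exists for any $p>1$.

## 1 Introduction

Life and health insurers rarely model every state that affects a benefit. They keep a few macro states and, at each date, replace the true payment by its mean given the current macro state. Bladt and Christiansen (2026) show that this projection of the true payment process $A$ to a macro-level process $B$ exists and is unique, and they estimate it from portfolio totals. The two processes have the same mean, so $B$ gives the correct net premium. Safety loadings, however, depend on higher moments. Since $B$ arises by averaging, one might expect it to be less risky than $A$.

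For example, take a health policy with the macro states 'alive' and 'dead', and a single bill of size one that falls due in the last year of life. The total payment is certain. Its projection is a life annuity that pays the one-year death probabilities, and the total of this annuity is random.

Disability cover gives a second example. If short, expensive spells are pooled with long, cheap ones, then the projection pays the pooled rate throughout the long spells. This can create totals far above any that really occur.

This paper asks how much riskier $B$ can be than $A$. In general there is no limit. If the macro process is Markov, we find sharp bounds that depend neither on the number of states nor on the transition rates or the horizon $T$. For nonnegative payments,

$$\mathbb E[B(T)^2]\le 8\,\mathbb E[A(T)^2].$$

If $A(T)\le1$, then

$$\operatorname{Var}B(T)\le3,\qquad \mathbb E\big[e^{B(T)/4}\big]\le2 .$$

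None of the constants can be improved. These bounds all follow from one comparison theorem, in which a single sequence of models is extremal for every integer moment.

A related projection of payments appears in Andersen and Lollike (2024), and Ahmad et al. (2023) study the loss of the Markov property under aggregation. In finance, Beiglböck et al. (2011) show by example that passing to local volatility can make a deterministic realized variance random.

The closest general inequality is the dual form of Doob's inequality. For nonnegative $Y_k$ and a filtration $(\mathcal F_k)$, it states that $\|\sum_k\mathbb E[Y_k\mid\mathcal F_k]\|_p\le p\|\sum_kY_k\|_p$; see Burkholder et al. (1972) and Garsia (1973). For a Markov chain, conditioning on the present amounts to conditioning first on the past and then on the future, as in Rota (1962). This yields $\mathbb E[B(T)^p]\le p^{2p}\,\mathbb E[A(T)^p]$, which is the best earlier bound known to us. We improve it by the factor $\Gamma(p+1)$. The $L^p$ constant therefore grows like $ep$ instead of $p^2$, and capped benefits have a uniformly bounded exponential moment. Sharp Doob inequalities for non-nested $\sigma$-fields are known for unions of finitely many filtrations (Cichomski and Osękowski, 2022), but their constants diverge with the number of filtrations. The exponent $1/4$ above corresponds to the constant $4$ in Maz'ya's capacitary inequality, which Vondraček (1996) proves for symmetric Dirichlet forms.

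Our proof splits the path at a maximum, as in Wiener–Hopf theory (Greenwood and Pitman, 1980). It uses a backward representation of the reserve in the spirit of Bank and El Karoui (2004), followed by a rearrangement argument in the spirit of Talenti (1976). One case remains open. For non-integer $p>2$, we show that the best constant is at least $p^{2p}/\Gamma(p+1)$, but we do not prove equality.

Section 2 describes the model and states the results. Section 3 reduces the problem to a single payment, and Section 4 proves two inequalities for its reserve. Sections 5 and 6 derive the bounds for integer and fractional moments. Section 7 proves sharpness, and Section 8 works out the disability example.

## 2 Macro-level projection and risk bounds

We use the setting of Bladt and Christiansen (2026). Let $Z=(X,S)$ be a càdlàg process on a finite space $\mathcal X\times\mathcal S$, with macro state $X$, micro state $S$ and $Z(0-)=Z(0)$. The payment process on $[0,T]$ is

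$$A(t)=\sum_{(i,e)}\int_{[0,t]}1_{\{Z(s-)=(i,e)\}}\,\mathrm dA_{(i,e)}(s),$$

where the $\mathrm dA_{(i,e)}$ are deterministic finite measures. By Theorem 2.1 of that paper and its proof, the macro-level projection is

$$B(t)=\sum_{(i,e)}\int_{[0,t]}1_{\{X(s-)=i\}}\,\mathbb P\big(S(s-)=e\mid X(s-)=i\big)\,\mathrm dA_{(i,e)}(s).$$

Throughout, $0/0:=0$. We take the measures $\mathrm dA_{(i,e)}$ to be nonnegative. For signed payments, $\sup_t|B(t)|$ is at most the projected total of $|\mathrm dA|$, so all upper bounds carry over with the total variation of $A$ in place of $A(T)$. Deterministic discount factors can be absorbed into the measures.

**Assumption 2.1 (Markov macro process).** The process $X$ is Markov with respect to its own filtration.

We require neither time homogeneity nor any property of $S$. The assumption holds automatically if all macro states except the initial one are absorbing. An example is the model with states 'active', 'lapsed' and 'dead' in which observation ends at lapse.

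For a random variable $Y\ge0$, let

$$Y^\downarrow(c):=\inf\{\lambda\ge0:\mathbb P(Y>\lambda)\le c\},\qquad 0<c<1,$$

be its value at risk at level $1-c$. A *profile* is a nonnegative, nonincreasing function on $(0,1)$. Relations between profiles are understood almost everywhere. For a profile $a$ and $n\in\mathbb N=\{1,2,\dots\}$, define

$$M_n(a):=n!\int_{(0,1)^n}\frac{a(c_1)\cdots a(c_n)}{(c_1\vee c_2)(c_2\vee c_3)\cdots(c_{n-1}\vee c_n)}\,\mathrm dc_1\cdots\mathrm dc_n .$$

Equivalently, with the operator $Kf(c):=\int_0^1f(c')/(c\vee c')\,\mathrm dc'$,

$$M_n(a)=n!\int_0^1aV_{n-1}\,\mathrm dc,\qquad V_0:=1,\quad V_r:=K(aV_{r-1}).\tag{2.1}$$

By Lemma A.1, the operator $K$ has norm at most $4$ on $L^2(0,1)$. Hence $M_n(a)\le n!\,(4\|a\|_\infty)^n$.

**Theorem 2.2 (Sharp moment bounds).** *Let $a$ be a bounded profile. Under Assumption 2.1, if $A(T)^\downarrow\le a$, then*

$$\mathbb E[B(T)^n]\le M_n(a)\qquad\text{for all }n\in\mathbb N .$$

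*There is a sequence of such models along which $\mathbb E[B(T)^n]\to M_n(a)$ for all $n$. If $a$ takes finitely many values, these models can be chosen with $A(T)^\downarrow=a$.*

For $n=2$, the bound is an integral of value at risk times expected shortfall:

$$\mathbb E[B(T)^2]\le4\int_0^1\operatorname{VaR}_u\big(A(T)\big)\operatorname{ES}_u\big(A(T)\big)\,\mathrm du .$$

**Corollary 2.3 (Capped benefits).** *Under Assumption 2.1, if $A(T)\le1$, then*

$$\mathbb E[B(T)^n]\le\frac{(2n)!}{(n+1)!},\qquad\operatorname{Var}B(T)\le3,\qquad\mathbb E\big[e^{\theta B(T)}\big]\le\frac2{1+\sqrt{1-4\theta}}$$

*for $n\in\mathbb N$ and $0\le\theta\le1/4$. These bounds are sharp even among models with $A(T)=1$. For $\theta>1/4$, there is no finite bound.*

**Theorem 2.4 (Best constant).** *Let $p\in[1,2]\cup\mathbb N$. Under Assumption 2.1,*

$$\mathbb E[B(T)^p]\le\kappa_p\,\mathbb E[A(T)^p],\qquad\kappa_p:=\frac{p^{2p}}{\Gamma(p+1)}.$$

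*For every real $p\ge1$, the inequality fails in some such model if $\kappa_p$ is replaced by a smaller number.*

The next section moves the problem to discrete time and identifies the worst form of payment.

## 3 Reduction to a single payment

Let $X_0,\dots,X_N$ be a Markov chain with values in arbitrary measurable spaces. Let $Y_0,\dots,Y_N$ be any bounded nonnegative random variables on the same probability space, and put

$$\bar A:=\sum_{k=0}^NY_k,\qquad\bar B:=\sum_{k=0}^N\mathbb E[Y_k\mid X_k].$$

**Theorem 3.1 (Discrete time).** *We have*

$$\mathbb E[\bar B^n]\le M_n(\bar A^\downarrow),\qquad n\in\mathbb N,\tag{3.1}$$

$$\mathbb E[\bar B^p]\le\kappa_p\,\mathbb E[\bar A^p],\qquad p\in[1,2]\cup\mathbb N.\tag{3.2}$$

The proof is completed in Sections 5 and 6. We first check that this theorem suffices.

*Proof of the upper bounds in Theorems 2.2 and 2.4.* Let $\mu:=\sum_{(i,e)}\mathrm dA_{(i,e)}$, which we may assume is nonzero. Let $\rho_{(i,e)}\in[0,1]$ be the density of $\mathrm dA_{(i,e)}$ with respect to $\mu$, and put $y(s):=\rho_{Z(s-)}(s)$. Then

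$$A(T)=\int y(s)\,\mu(\mathrm ds),\qquad B(T)=\int\mathbb E[y(s)\mid X(s-)]\,\mu(\mathrm ds).$$

Draw independent times from the normalization of $\mu$ on an auxiliary probability space. The strong law of large numbers and Fubini's theorem give a deterministic sequence $s_0,s_1,\dots$ with the following property. For

$$X_k:=X(s_k-),\qquad Y_k:=\frac{\mu([0,T])}{N+1}\,y(s_k),\qquad 0\le k\le N,$$

we have $\bar A\to A(T)$ and $\bar B\to B(T)$ almost surely and boundedly as $N\to\infty$.

Once the times are sorted, the $X_k$ form a Markov chain. Indeed, for $s>0$ we have $X(s-)=X(s-\varepsilon)$ for all small $\varepsilon>0$, so the Markov identities for finite-dimensional distributions pass to left limits. Thus Theorem 3.1 applies. Since $\bar A^\downarrow\to A(T)^\downarrow$ almost everywhere and $M_n(1)<\infty$, dominated convergence gives both bounds. $\square$

Call a sequence $(h_k)_{k=0}^N$ *state-dependent* if each $h_k$ is bounded, nonnegative and $\sigma(X_k)$-measurable. Given a state-dependent sequence $(u_k)$, define

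$$\tau:=\text{the last index at which }u_k\text{ is maximal},\qquad\pi_k:=\mathbb P(\tau=k\mid X_k).\tag{3.3}$$

In general, $\tau$ is not a stopping time. We show that it is enough to consider one payment made at such a time.

**Proposition 3.2 (Payment at a maximum).** *Let $p>1$. There are state-dependent sequences $(u_k)$ and $(\alpha_k)$ such that $\alpha_\tau=\mathbb E[\bar A\mid u_\tau]$ and*

$$\mathbb E[\bar B^p]\le\mathbb E[\hat B^p],\qquad\text{where }\hat B:=\sum_{k=0}^Nb_k,\quad b_k:=\pi_k\alpha_k .$$

*Proof.* Put $f:=p\bar B^{p-1}$ and $u_k:=\mathbb E[f\mid X_k]$. Choose a bounded Borel function $\eta\ge0$ with $\eta(u_\tau)=\mathbb E[\bar A\mid u_\tau]$, and put $\alpha_k:=\eta(u_k)$. Then

$$\mathbb E[f\bar B]=\sum_k\mathbb E[u_kY_k]\le\mathbb E[u_\tau\bar A]=\mathbb E[u_\tau\alpha_\tau]=\sum_k\mathbb E[u_k\pi_k\alpha_k]=\mathbb E[f\hat B].$$

Convexity gives $\hat B^p\ge\bar B^p+f(\hat B-\bar B)$. Taking expectations proves the claim. $\square$

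## 4 Two inequalities for the reserve

Keep the notation (3.3), and let $(h_k)$ be state-dependent. The payment $h_\tau$ at time $\tau$ projects to the payments $\pi_kh_k$. Their prospective reserve is

$$v_k:=\mathbb E\Big[\sum_{l=k}^N\pi_lh_l\,\Big|\,X_k\Big].\tag{4.1}$$

All our upper bounds rest on the following link between $v_\tau$ and $h_\tau$.

**Proposition 4.1 (Reserve inequalities).** *There is a bounded random variable $\xi\ge0$ such that, for all $\lambda\ge0$,*

$$\lambda\,\mathbb P(v_\tau>\lambda)\le\mathbb E\big[\xi\,1_{\{v_\tau>\lambda\}}\big],\tag{4.2}$$

$$\mathbb E\big[(\xi-\lambda)_+\big]\le\mathbb E\big[h_\tau1_{\{\xi>\lambda\}}\big].\tag{4.3}$$

The first inequality has the form of Doob's weak-type inequality. The second has the form of the inequality that Garsia (1973) uses for compensators.

*Proof.* Let $\sigma_k$ be the last maximizer of $u$ on $\{0,\dots,k\}$, and let $\tau_k$ be the last maximizer on $\{k,\dots,N\}$. Put

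$$\pi_k^-:=\mathbb P(\sigma_k=k\mid X_k),\qquad\pi_k^+:=\mathbb P(\tau_k=k\mid X_k).$$

We have $\{\tau=k\}=\{\sigma_k=k\}\cap\{\tau_k=k\}$. Since past and future are conditionally independent given $X_k$, it follows that $\pi_k=\pi_k^-\pi_k^+$.

Starting from $\zeta_{N+1}:=0$, define recursively for $k=N,\dots,0$

$$x_k:=\pi_k^-h_k+\frac{\mathbb E[1_{\{\tau_k=k\}}\zeta_{k+1}\mid X_k]}{\pi_k^+},\qquad\zeta_k:=\begin{cases}x_k,&\tau_k=k,\\ \zeta_{k+1},&\tau_k>k.\end{cases}$$

By induction, $\zeta_k$ is bounded, nonnegative and $\sigma(X_k,\dots,X_N)$-measurable. By construction,

$$\mathbb E[\zeta_k-\zeta_{k+1}\mid X_k]=\pi_kh_k.\tag{4.4}$$

Set $\xi:=\zeta_0$. On $\{\sigma_k=k\}$ we have $\tau_j>j$ for all $j<k$, and therefore $\xi=\zeta_k$. In particular, $\xi=x_k$ on $\{\tau=k\}$.

To prove (4.3), note that $\zeta_k=x_k$ whenever $\zeta_k\ne\zeta_{k+1}$. By (4.4) and convexity,

$$\begin{aligned}\mathbb E\big[h_\tau1_{\{\xi>\lambda\}}\big]&=\sum_k\mathbb E\big[\pi_kh_k1_{\{x_k>\lambda\}}\big]=\sum_k\mathbb E\big[(\zeta_k-\zeta_{k+1})1_{\{\zeta_k>\lambda\}}\big]\\&\ge\sum_k\mathbb E\big[(\zeta_k-\lambda)_+-(\zeta_{k+1}-\lambda)_+\big]=\mathbb E\big[(\xi-\lambda)_+\big].\end{aligned}$$

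To prove (4.2), let $\mathcal F_k:=\sigma(X_0,\dots,X_k)$ and $L_k:=\mathbb E[\xi\mid\mathcal F_k]$. By the Markov property, (4.4) also holds with $\mathcal F_k$ in place of $X_k$. Summing gives $\mathbb E[\zeta_k\mid\mathcal F_k]=v_k$. Hence $L_k=v_k$ on the event $\{\sigma_k=k\}\in\mathcal F_k$. Define

$$D_k:=(L_k-\lambda)\,1_{\{v_{\sigma_k}>\lambda\}}.$$

Then

$$D_{k+1}\ge(L_{k+1}-\lambda)\,1_{\{v_{\sigma_k}>\lambda\}}.$$

This is an equality if $\sigma_{k+1}=\sigma_k$. Otherwise $\sigma_{k+1}=k+1$, and the inequality holds because $D_{k+1}=(L_{k+1}-\lambda)_+$. Thus $D$ is a submartingale, and $\mathbb E[D_N]\ge\mathbb E[D_0]=\mathbb E[(L_0-\lambda)_+]\ge0$. Since $L_N=\xi$ and $\sigma_N=\tau$, this is (4.2). $\square$

## 5 Integer moments

For a random variable $Y\ge0$ and a profile $f$, write $Y\prec f$ if

$$\mathbb E[Y1_C]\le\int_0^{\mathbb P(C)}f(c)\,\mathrm dc\qquad\text{for all events }C.$$

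Proposition 4.1 and Lemma A.2(iii) show that every reserve of the form (4.1) satisfies

$$h_\tau\prec f\quad\Longrightarrow\quad v_\tau^\downarrow\le Kf.\tag{5.1}$$

We now iterate this implication.

*Proof of Theorem 3.1 for integer exponents.* For $n=1$, both claims are equalities. Let $n\ge2$ and $a:=\bar A^\downarrow$, and apply Proposition 3.2 with $p=n$. By Lemma A.2(i), $\alpha_\tau\prec a$.

Put $v^{(0)}_k:=1$, and let $v^{(r)}$ be the reserve (4.1) for $h_k=\alpha_kv_k^{(r-1)}$. The Markov property gives

$$v_k^{(r)}=\mathbb E\Big[\sum_{k\le k_1\le\dots\le k_r}b_{k_1}\cdots b_{k_r}\,\Big|\,X_k\Big].$$

We claim that $(v_\tau^{(r)})^\downarrow\le V_r$, with $V_r$ as in (2.1). This is clear for $r=0$. If it holds for $r-1$, then Lemma A.2(ii) gives $\alpha_\tau v_\tau^{(r-1)}\prec aV_{r-1}$, and (5.1) gives the claim for $r$. Therefore

$$\mathbb E[\hat B^n]\le n!\,\mathbb E\Big[\sum_{k_1\le\dots\le k_n}b_{k_1}\cdots b_{k_n}\Big]=n!\,\mathbb E\big[\alpha_\tau v_\tau^{(n-1)}\big]\le n!\int_0^1aV_{n-1}\,\mathrm dc .$$

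This proves (3.1).

For $1\le r\le n-1$, Lemma A.1 and Hölder's inequality give

$$\|V_r\|_{n/r}\le\frac{n^2}{r(n-r)}\,\|a\|_n\,\|V_{r-1}\|_{n/(r-1)},$$

where $n/0:=\infty$. Consequently,

$$M_n(a)\le n!\,\|a\|_n\|V_{n-1}\|_{n/(n-1)}\le\frac{n!\,n^{2n-2}}{((n-1)!)^2}\,\|a\|_n^n=\kappa_n\,\mathbb E[\bar A^n].\qquad\square$$

## 6 Fractional moments

For $1<p<2$ we work with Laplace transforms. The relevant payment then decreases as its reserve increases, so we keep the joint distribution in (4.2) and (4.3) instead of passing to (5.1).

Let $\gamma_p$ denote a gamma variable with shape $p$ and scale one, and define

$$\phi(s):=\mathbb E\big[e^{-s/\gamma_p}\big],\qquad\psi(s):=\mathbb E\big[e^{-s/\gamma_{p+1}}\big].$$

Both are decreasing bijections from $[0,\infty]$ to $[0,1]$. Put

$$J(s):=-\int_0^s\phi\,\mathrm d\psi,\qquad F(s,t):=\psi(s)\psi(t)-1+J(s)+J(t),\qquad\chi(x):=e^{-x}-1+x .$$

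**Proposition 6.1 (Laplace bound).** *For any state-dependent $(u_k)$ and $(\alpha_k)$, the sum $\hat B=\sum_k\pi_k\alpha_k$ satisfies*

$$\mathbb E[\chi(\hat B)]\le\mathbb E\Big[\int_0^{\alpha_\tau}\big(1-\phi(p^2x)^2\big)\,\mathrm dx\Big].$$

*Proof.* Let $b_k:=\pi_k\alpha_k$, $P_k:=\prod_{l=k}^N(1+b_l)^{-1}$ and $w_k:=\mathbb E[P_k\mid X_k]\in(0,1]$. Telescoping gives $1-P_k=\sum_{l\ge k}b_lP_l$. By the Markov property, $v_k=1-w_k$ is the reserve (4.1) for $h_k=\alpha_kw_k$.

Abbreviate $\alpha:=\alpha_\tau$ and $w:=w_\tau$. We have $\mathbb E[1-P_0]=\mathbb E[\alpha w]$, $\mathbb E[\hat B]=\mathbb E[\alpha]$ and $e^{-\hat B}\le P_0$. Hence

$$\mathbb E[\chi(\hat B)]\le\mathbb E[\alpha(1-w)].\tag{6.1}$$

Take $\xi$ from Proposition 4.1 and put $y:=1-\xi$. Define random variables $s,t\in[0,\infty]$ by $\phi(s)=w$ and $\psi(t)=y_+$.

For $0<r<\infty$, inequality (4.2) with $\lambda=1-\phi(r)$ reads

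$$\mathbb E\big[(\phi(r)-y)1_{\{s>r\}}\big]\ge0 .$$

Integrating against the probability measure $-\mathrm d\psi(r)$ gives

$$0\le\mathbb E\big[J(s)-y+y\psi(s)\big].\tag{6.2}$$

Inequality (4.3) with $\lambda=1-\psi(r)$ reads

$$\mathbb E\big[(\alpha w+y-\psi(r))1_{\{t>r\}}\big]\ge0 .$$

We integrate this against $-\mathrm d\phi(r)$. Integration by parts gives $-\int_0^t\psi\,\mathrm d\phi=1-\phi(t)\psi(t)-J(t)$. Moreover $y\phi(t)=\psi(t)\phi(t)$, because $t=\infty$ when $y\le0$. Thus

$$0\le\mathbb E\big[\alpha w(1-\phi(t))+y-1+J(t)\big].\tag{6.3}$$

Adding (6.1), (6.2) and (6.3), and using $y\le\psi(t)$, we obtain

$$\mathbb E[\chi(\hat B)]\le\mathbb E\big[\alpha\big(1-\phi(s)\phi(t)\big)+F(s,t)\big].$$

The deterministic inequality of Lemma A.3 completes the proof. $\square$

*Proof of Theorem 3.1 for $1<p<2$.* Take $(u_k)$ and $(\alpha_k)$ from Proposition 3.2. Let $\Sigma:=p^2(1/\gamma_p+1/\gamma_p')$, where $\gamma_p,\gamma_p'$ are independent copies, also independent of the chain. Then $\phi(p^2x)^2=\mathbb E[e^{-x\Sigma}]$. Proposition 6.1, applied to $(\theta\alpha_k)$, becomes

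$$\mathbb E[\chi(\theta\hat B)]\le\mathbb E\big[\chi(\theta\alpha_\tau\Sigma)/\Sigma\big],\qquad\theta>0.$$

For $1<p<2$, the integral $\int_0^\infty\chi(\theta x)\theta^{-p-1}\,\mathrm d\theta$ is a finite positive constant times $x^p$. Tonelli's theorem and Jensen's inequality therefore give

$$\mathbb E[\hat B^p]\le\mathbb E[\Sigma^{p-1}]\,\mathbb E[\alpha_\tau^p]\le\mathbb E[\Sigma^{p-1}]\,\mathbb E[\bar A^p].$$

Finally,

$$\mathbb E[\Sigma^{p-1}]=\frac{p^{2p-2}}{\Gamma(p)^2}\int_0^\infty\!\!\int_0^\infty(x+x')^{p-1}e^{-x-x'}\,\mathrm dx\,\mathrm dx'=\frac{p^{2p-2}\,\Gamma(p+1)}{\Gamma(p)^2}=\kappa_p.\qquad\square$$

## 7 Sharpness of the bounds

In the extremal models, an illness starts at a uniformly distributed date, and its severity follows a random walk until recovery. One benefit is paid, at the peak of the illness. The macro state records only the current severity.

*Proof of sharpness in Theorem 2.2.* Fix an integer $m\ge2$. Let $(R_j)_{j\ge0}$ be the simple symmetric random walk on $\{0,\dots,m^2\}$ that starts at $m$, is absorbed at $0$, and stays put when it attempts to step above $m^2$. Let $R^*$ be its maximum, first attained at index $j^*$.

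We have $\mathbb P(R^*\ge x)=m/x$ for $m\le x\le m^2$. Starting from $x$, the expected number of visits to $y\ge1$ is $2(x\wedge y)$. We may realize $R^*$ as $\lfloor m/U\rfloor\wedge m^2$ with $U$ uniform on $(0,1)$. Then $U_m:=m/R^*$ satisfies $U_m\ge U$, and $U_m\to U$ as $m\to\infty$.

Let $T$ be an integer, and let $\nu$ be uniform on $\{1,\dots,T\}$ and independent of the walk and of $U$. The macro process is in a separate state 'active' before time $\nu-1$, and equals $R_j$ on $[\nu+j-1,\nu+j)$. It satisfies Assumption 2.1, and $X(k-)=R_{k-\nu}$ for integers $k\ge\nu$.

The policy pays $a(U_m)$ at time $(\nu+j^*)\wedge T$, where $a(1):=\inf a$. The micro state is constant in time and records the date and size of this payment, so it takes finitely many values. Since $a(U_m)\le a(U)$, we have $A(T)^\downarrow\le a$. If $a$ takes finitely many values, we may pay $a(U)$ instead, which gives $A(T)^\downarrow=a$ and can only increase $B$.

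The projected payment at date $k\le T$ in state $x\ge m$ is at least

$$a(m/x)\,\frac{\mathbb P(\nu+j^*=k,\ R^*=x)}{\mathbb P(X(k-)=x)}=a(m/x)\,\frac{\mathbb P(j^*<k,\ R^*=x)}{\sum_{j<k}\mathbb P(R_j=x)}.$$

The right-hand side does not depend on $T$. As $k\to\infty$, it tends to

$$b(x):=\frac{a(m/x)\,\mathbb P(R^*=x)}{2m}.$$

Put $b(x):=0$ for $x<m$. As $T\to\infty$, both $\nu$ and $T-\nu$ tend to infinity in probability, while the walk is absorbed after finitely many steps. Fatou's lemma and the Markov property of the walk give

$$\begin{aligned}\liminf_{T\to\infty}\mathbb E[B(T)^n]&\ge\mathbb E\Big[\Big(\sum_jb(R_j)\Big)^n\Big]\ge n!\,\mathbb E\Big[\sum_{j_1<\dots<j_n}\prod_{i=1}^nb(R_{j_i})\Big]\\&=n!\sum_{x_1,\dots,x_n\ge m}2m\prod_{i=1}^nb(x_i)\prod_{i=1}^{n-1}\big(2(x_i\wedge x_{i+1})-1_{\{x_i=x_{i+1}\}}\big)\\&\ge n!\Big(1-\frac1{2m}\Big)^{n-1}\mathbb E\bigg[\frac{a(U_m^1)\cdots a(U_m^n)}{\prod_{i=1}^{n-1}(U_m^i\vee U_m^{i+1})}\bigg],\end{aligned}$$

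where the $U_m^i$ are independent copies of $U_m$. Since $a$ is continuous almost everywhere, Fatou's lemma shows that the last expression has lower limit at least $M_n(a)$ as $m\to\infty$. Together with the upper bound, a diagonal choice of $(m,T)$ gives convergence for all $n$. $\square$

*Proof of Corollary 2.3.* Let $0<s<1/2$ and $\theta:=s(1-s)<1/4$. Direct integration shows that $f(c):=c^{-s}/(1-s)$ belongs to $L^2(0,1)$ and solves $f=1+\theta Kf$. Since $\theta K$ has norm less than one on $L^2(0,1)$, we get $f=\sum_{r\ge0}\theta^rK^r1$. Hence

$$1+\sum_{n\ge1}\frac{\theta^nM_n(1)}{n!}=1+\theta\int_0^1f\,\mathrm dc=\frac1{1-s}=\frac2{1+\sqrt{1-4\theta}}.$$

This is the generating function of the Catalan numbers, so $M_n(1)=(2n)!/(n+1)!$. The series equals $2$ at $\theta=1/4$ and diverges for larger $\theta$. With $a=A(T)^\downarrow\le1$, we also have

$$M_2(a)-M_1(a)^2=\int_0^1\!\!\int_0^1a(c)a(c')\Big(\frac2{c\vee c'}-1\Big)\,\mathrm dc\,\mathrm dc'\le M_2(1)-1=3 .$$

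All claims now follow from Theorem 2.2. $\square$

*Proof of sharpness in Theorem 2.4.* Let $p\ge1$, and suppose that $\mathbb E[B(T)^p]\le\kappa\,\mathbb E[A(T)^p]$ in all the models constructed above. Let $\beta$ be a Brownian motion started at $1$, let $T_0$ be its first zero, and put

$$I_a:=\int_0^{T_0}\frac{a(1/\beta_t)}{2\beta_t^2}\,1_{\{\beta_t>1\}}\,\mathrm dt .$$

Theorem A.4(i) and the substitution $c=1/x$ give $\mathbb E[I_a^n]=M_n(a)$. For bounded $a$, these moments determine the law of $I_a$, so $B(T)$ converges in distribution to $I_a$ along the extremal sequence. It follows that

$$\mathbb E[I_a^p]\le\kappa\int_0^1a^p\,\mathrm dc.\tag{7.1}$$

By monotone convergence, (7.1) holds for every profile.

Take $a(c)=c^{-1/r}$ with $r>p$, and let $I:=\frac12\int_0^{T_0}\beta_t^{1/r-2}\,\mathrm dt$. The time change $\mathrm du=\beta_t^{-2}\,\mathrm dt$ turns $\beta$ into $\exp(W_u-u/2)$ for a standard Brownian motion $W$. By Theorem A.4(ii), $I$ has the law of $r^2/\gamma_r$. Thus

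$$\mathbb E[I^p]=\frac{r^{2p}\,\Gamma(r-p)}{\Gamma(r)},\qquad\int_0^1a^p\,\mathrm dc=\frac r{r-p}.$$

Since $\int_0^1(x\wedge y)\,y^{1/r-2}\,\mathrm dy\le r$ for every $x>0$, Theorem A.4(i) gives $\mathbb E[(I-I_a)^n]\le n!\,r^n$. So $\|I-I_a\|_p$ stays bounded as $r\downarrow p$. Multiplying (7.1) by $r-p$ and letting $r\downarrow p$ yields $p^{2p}/\Gamma(p)\le\kappa p$, that is, $\kappa\ge\kappa_p$. $\square$

By duality, we obtain a counterpart of Doob's inequality in which only the present state is remembered.

**Corollary 7.1 (Maximal inequality).** *Let $p\in(1,2]\cup\{3,4,\dots\}$ and $q=p/(p-1)$. In particular, every $q\in[2,\infty)$ is allowed. For every Markov chain and every $f\in L^q(\mathbb P)$,*

$$\Big\|\max_{k\le N}\big|\mathbb E[f\mid X_k]\big|\Big\|_q\le\frac{p^2}{\Gamma(p+1)^{1/p}}\,\|f\|_q .$$

*The constant is best possible. For $q=2$ it equals $2\sqrt2$.*

*Proof.* We may assume that $f$ is bounded and nonnegative. Let $u_k:=\mathbb E[f\mid X_k]$, and take $\tau$ from (3.3). For bounded $Y\ge0$, apply (3.2) to $Y_k:=Y1_{\{\tau=k\}}$. This gives

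$$\mathbb E[u_\tau Y]=\mathbb E[f\bar B]\le\kappa_p^{1/p}\,\|f\|_q\,\|Y\|_p,$$

which proves the inequality. Conversely, $\mathbb E[f\bar B]\le\|u_\tau\|_q\|\bar A\|_p$ for arbitrary payments $Y_k$. A smaller constant would therefore improve (3.2). This is impossible, because the extremal models above pay only at integer dates. $\square$

**Remark 7.2 (Remaining exponents).** The map $(Y_k)\mapsto\bar B$ is linear from $L^p(\ell^1)$ to $L^p$. For $n<p<n+1$, Riesz–Thorin interpolation bounds its norm by $\max\{\kappa_n^{1/n},\kappa_{n+1}^{1/(n+1)}\}$. Together with the lower bound and Stirling's formula, this shows that the best $L^p$ constant is $(e+o(1))p$ as $p\to\infty$ through the reals. We do not know whether it equals $\kappa_p^{1/p}$ for non-integer $p>2$.

## 8 Example: disability insurance

We finally show that Assumption 2.1 cannot be dropped. Take the macro states 'active', 'disabled' and 'dead', and split 'disabled' into the micro states 'acute' and 'chronic'. Let $T\ge2$ be an integer, and let $H$ be uniform on $\{0,\dots,T\}$.

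If $H=0$, the insured is chronically disabled on $[0,T)$ and then dies. If $H=k\ge1$, the insured is active before time $k-1$, is acutely disabled on $[k-1,k)$, and then dies. At each date $1,\dots,T$, the policy pays $1$ after a period of acute disability and $1/T$ after a period of chronic disability. Thus $A(T)=1$ with certainty.

Given that $X(k-)$ is 'disabled', the cases $H=0$ and $H=k$ are equally likely. The projected benefit is therefore $(T+1)/(2T)$ per period, and

$$B(T)=\begin{cases}(T+1)/2&\text{with probability }1/(T+1),\\(T+1)/(2T)&\text{with probability }T/(T+1).\end{cases}$$

Consequently,

$$\operatorname{Var}B(T)=\frac{(T-1)^2}{4T},\qquad\mathbb E[B(T)^p]\ge\frac{(T+1)^{p-1}}{2^p}.$$

For every $p>1$, the $p$th moment diverges with $T$, although the state space is fixed. With monthly payments over twenty years, the variance is about $59.5$. By Corollary 2.3, no Markov macro process can produce a variance above $3$ from a total payment of one.

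## Appendix A Analytic results

We begin with the operator $K$.

**Lemma A.1 (Hardy bound).** *If $f\ge0$ is integrable, then $Kf$ is a profile with $(Kf)'(c)=-c^{-2}\int_0^cf$. For $1<r<\infty$,*

$$\|Kf\|_r\le\frac{r^2}{r-1}\,\|f\|_r .$$

*Proof.* Differentiating $Kf(c)=c^{-1}\int_0^cf+\int_c^1f(x)\,\mathrm dx/x$ gives the first claim. Next, $Kf(c)=c^{-1}\int_0^cg$ with $g(c):=\int_c^1f(x)\,\mathrm dx/x$. Hardy's inequality and its dual give $\|Kf\|_r\le\frac r{r-1}\|g\|_r$ and $\|g\|_r\le r\|f\|_r$; see Hardy et al. (1952, Theorems 327 and 328). $\square$

The next lemma concerns the relation $\prec$ of Section 5. Parts (i) and (ii) are standard, and the first step of (iii) is the argument of Blackwell and Dubins (1963).

**Lemma A.2 (Rearrangement).** *Let $Y,h,v,\xi$ be bounded nonnegative random variables, and let $f,V$ be integrable profiles.*

*(i) Every conditional expectation of $Y$ satisfies $\mathbb E[Y\mid\mathcal G]\prec Y^\downarrow$.*

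*(ii) If $Y\prec f$ and $v^\downarrow\le V$, then $Yv\prec fV$.*

*(iii) If $h\prec f$, and (4.2) and (4.3) hold with $v,h$ in place of $v_\tau,h_\tau$, then $v^\downarrow\le Kf$.*

*Proof.* (i) Let $c=\mathbb P(C)\in(0,1)$, the other cases being trivial, and put $\lambda:=Y^\downarrow(c)$. Then

$$\mathbb E\big[\mathbb E[Y\mid\mathcal G]1_C\big]=\mathbb E\big[Y\,\mathbb P(C\mid\mathcal G)\big]\le\lambda c+\mathbb E[(Y-\lambda)_+]=\int_0^cY^\downarrow .$$

(ii) Write $|\cdot|$ for Lebesgue measure. Then

$$\mathbb E[Yv1_C]=\int_0^\infty\mathbb E\big[Y1_{C\cap\{v>\lambda\}}\big]\,\mathrm d\lambda\le\int_0^\infty\int_0^{\mathbb P(C)\wedge|\{V>\lambda\}|}f\,\mathrm dc\,\mathrm d\lambda=\int_0^{\mathbb P(C)}fV .$$

(iii) The function $g(c):=c^{-1}\int_0^c\xi^\downarrow$ is nonincreasing and locally absolutely continuous on $(0,1]$. If $\mathbb P(v>\lambda)>c$, then (4.2) and part (i) give $\lambda\le g(\mathbb P(v>\lambda))\le g(c)$. Hence $v^\downarrow\le g$.

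Now take $\lambda=\xi^\downarrow(c)$, so that $\mathbb P(\xi>\lambda)\le c$. By (4.3), for almost every $c$,

$$-c^2g'(c)=\mathbb E[(\xi-\lambda)_+]\le\int_0^cf=-c^2(Kf)'(c).$$

Taking $\lambda=0$ in (4.3) gives $g(1)\le\int_0^1f=Kf(1)$. Integrating from $c$ to $1$ yields $g\le Kf$. $\square$

The following inequality was used in Proposition 6.1. The functions $\phi,\psi,F$ are those of Section 6.

**Lemma A.3 (Pointwise bound).** *For $p\ge1$, $\alpha\ge0$ and $s,t\in[0,\infty]$,*

$$\alpha\big(1-\phi(s)\phi(t)\big)+F(s,t)\le\int_0^\alpha\big(1-\phi(p^2x)^2\big)\,\mathrm dx .$$

*Proof.* Laplace transforms are log-convex, so $\ell:=-\phi'/\phi$ is positive and nonincreasing on $(0,\infty)$. We have

$$\psi'=-\frac\phi p,\qquad\psi(s)=\phi(s)\Big(1+\frac{s\ell(s)}p\Big).\tag{A.1}$$

The first identity follows by differentiating under the integral sign. The second follows by integrating the $x$-derivative of $x^pe^{-x-s/x}$ over $(0,\infty)$. In particular,

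$$\partial_sF(s,t)=-\frac{\phi(s)}p\big(\psi(t)-\phi(s)\big).$$

By symmetry and continuity, we may assume $0<t\le s<\infty$. Keep the product $\phi(s)\phi(t)$ fixed, and use

$$\delta:=\log\frac{\phi(t)}{\phi(s)}=\int_t^s\ell\ \ge0$$

as a parameter. Then $\mathrm ds/\mathrm d\delta=1/(2\ell(s))$ and $\mathrm dt/\mathrm d\delta=-1/(2\ell(t))$. Since $\psi(t)\ge\phi(t)\ge\phi(s)$ and $\ell(s)\le\ell(t)$, (A.1) gives

$$\begin{aligned}-2p\,\frac{\mathrm dF}{\mathrm d\delta}&=\frac{\phi(s)\big(\psi(t)-\phi(s)\big)}{\ell(s)}-\frac{\phi(t)\big(\psi(s)-\phi(t)\big)}{\ell(t)}\\&\ge\frac{\phi(s)\phi(t)}{\ell(t)}\Big(2\sinh\delta-\frac{s\ell(s)-t\ell(t)}p\Big).\end{aligned}$$

This is nonnegative, because $s\ell(s)-t\ell(t)\le(s-t)\ell(s)\le\delta$. So $F$ is largest at $\delta=0$, and it suffices to consider $s=t$.

By (A.1), the function $s\mapsto\alpha(1-\phi(s)^2)+F(s,s)$ has derivative $(\alpha-s/p^2)\,(1-\phi^2)'(s)$. It vanishes at $0$ and is maximal at $s=p^2\alpha$. Integration by parts shows that its maximum is $p^{-2}\int_0^{p^2\alpha}(1-\phi(s)^2)\,\mathrm ds$, which is the claimed bound. $\square$

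The last result states Kac's moment formula (see Fitzsimmons and Pitman, 1999) and the identity of Dufresne (1990).

**Theorem A.4 (Brownian functionals).**

*(i) Let $\beta$ be a Brownian motion started at $x_0>0$, with first zero $T_0$. For Borel $g\ge0$ and $n\in\mathbb N$,*

$$\mathbb E\Big[\Big(\int_0^{T_0}g(\beta_t)\,\mathrm dt\Big)^n\Big]=n!\int_{(0,\infty)^n}\prod_{i=1}^n2(x_{i-1}\wedge x_i)\,g(x_i)\,\mathrm dx_1\cdots\mathrm dx_n .$$

*(ii) Let $W$ be a standard Brownian motion, and let $\sigma,\mu>0$. Then $\int_0^\infty e^{\sigma W_u-\mu u}\,\mathrm du$ has the law of $2/(\sigma^2\gamma_{2\mu/\sigma^2})$.*
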